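# On the Complexity of Long-Step Primal-Dual Interior Point Algorithms for Linear Programming from an Arbitrary Strictly Feasible Starting Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The iteration bounds of the classical long-step primal-dual algorithms for Linear Programming (LP) contain a factor $1/\rho$, where $\rho$ is the ratio of the smallest to the average complementarity product at the starting point. This factor can be exponential in the size of the input. We show that the stepsize procedure and the presence of a corrector decide whether it can be removed. We assume exact arithmetic, a strictly feasible start, and centring parameters bounded away from zero and one.

With a linesearch due to M. J. D. Powell, the basic primal-dual algorithm is polynomial from every such start, and poor centring costs at most $\mathcal O(n\log(1/\rho))$ additional iterations. With the standard linesearch in the wide neighbourhood of parameter $\gamma=\rho$, it is not. For every small $\gamma$ there is a problem with six variables and real data on which all stepsizes are of order $\sqrt\gamma$.

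Adding a second-order corrector destroys the guarantee of Powell's linesearch. On a fixed problem with three variables, both linesearches can then need $\Theta(1/\rho)$ iterations to halve the duality gap, and the same holds for Taylor arcs of every even order. Finally, a small change to Powell's linesearch gives logarithmic dependence on $1/\rho$ for arcs of all orders. For the second-order corrector, no choice of stepsizes gives a better dependence on $\rho$.

## 1 Introduction

The long-step Primal-Dual (PD) algorithm [10, 15] is the standard model of a practical Interior Point Method (IPM) for Linear Programming (LP). It moves along a Newton direction as far as possible while every complementarity product stays above $\gamma$ times the average product. On a problem with $n$ variables, it reduces the duality gap by a constant factor in $\mathcal O(n/\gamma)$ iterations. The Primal-Dual Second-Order Corrector (PDSOC) algorithm searches along a quadratic arc instead, which improves $n$ to $n^{3/4}$ [5, 17].

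It is customary to regard $\gamma$ as a constant. However, $\gamma$ cannot exceed the *centrality* $\rho$ of the starting point, that is, the ratio of its smallest complementarity product to the average one. A point written with $L$ bits can have $\rho=2^{-\Omega(L)}$, so from an arbitrary start the above bounds are exponential. Poor centrality is also a familiar obstacle to warm-starting IPMs [16].

M. J. D. Powell proposed a linesearch, the $\sigma\beta$ procedure, whose parameter does not depend on the starting point. It forbids small products to decrease, and keeps the others above a fraction of their target. Cartis analysed it for the PD algorithm in [4] and for the PDSOC algorithm in [5], reporting the better bound for the latter. The starting point still enters that analysis, because the constant in the stepsize bound of [5, Theorem 4.4] is of order $\rho$. This leaves open whether any of these algorithms is polynomial from an arbitrary start, and whether Powell's procedure has a provable advantage over the standard one.

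We answer both questions, with the centring parameters confined to a closed subinterval of $(0,1)$.

* The PD algorithm with Powell's procedure is polynomial from every strictly feasible point. Each small product costs a number of iterations that is logarithmic in its size and independent of $n$ (Theorem 4.1).
* The PD algorithm with the standard procedure has no iteration bound polynomial in $n$, $\log(1/\gamma)$ and the logarithm of the required gap reduction. With six variables, its iterates can repeat a three-step pattern forever, with stepsizes of order $\sqrt\gamma$ (Theorem 5.1).
* The PDSOC algorithm is exponential with either procedure, already with three variables and one constraint (Theorem 6.3). The corrector bends the search arc back almost to its origin, and the linesearch follows it around the whole loop.
* If the lower bound in Powell's procedure is made to rise with the stepsize, Taylor arcs of every order give polynomial algorithms from every strictly feasible point (Theorem 7.1).

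The table shows the resulting worst-case number of iterations needed to halve the duality gap as $\rho\to0$. The worst case is over problems with at most $n$ variables, where $n\ge6$ is fixed.

| | standard procedure, $\gamma=\rho$ | Powell's procedure | rising procedure |
|---|---|---|---|
| PD | $\Omega(\rho^{-1/2})$ and $\mathcal O(\rho^{-1})$ | $\mathcal O(\log(1/\rho))$ | $\mathcal O(\log(1/\rho))$ |
| PDSOC | $\Theta(\rho^{-1})$ | $\Theta(\rho^{-1})$ | $\Theta(\log(1/\rho))$ |

Of the four existing algorithms in the table, exactly one is polynomial from an arbitrary start. Cartis showed that scaling the corrector by the stepsize can prevent convergence [6], and that scaling it by the square of the stepsize restores convergence [5]. We find that even the properly scaled corrector can turn a polynomial algorithm into an exponential one.

Logarithmic dependence on the starting point is known for other kinds of IPMs. Potential reduction methods obtain it by choosing the stepsize to decrease a potential function [11]. Short-step methods obtain it by following specially chosen weighted centres [3, 9]. The proof of Theorem 4.1 borrows the use of a logarithmic potential, although the algorithm never evaluates one. The exponents of $n$ in Theorem 7.1 are the known ones for well-centred starts [8, 17].

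Earlier lower bounds for IPMs [1, 2, 7, 14], and the study of trajectories near the boundary in [12], rely on problems of growing dimension. Our examples have fixed dimension, and the slow progress is caused by the linesearch.

Section 2 fixes the notation. Section 3 describes the algorithms and proves a general stepsize estimate. Sections 4 and 5 concern the PD algorithm with the two existing procedures. Section 6 gives the example for correctors, and Section 7 analyses the rising procedure. Section 8 contains conclusions and open questions.

## 2 Some LP notation and terminology

We consider the pair of problems

$$\min_{x\in\mathbb R^n}\ c^\top x\quad\text{subject to}\quad Ax=b,\quad x\ge0,\tag{P}$$

$$\max_{(y,s)\in\mathbb R^m\times\mathbb R^n}\ b^\top y\quad\text{subject to}\quad A^\top y+s=c,\quad s\ge0,\tag{D}$$

where $A$ has full row rank and $n\ge2$. A point $w=(x,y,s)$ is *strictly feasible* if it satisfies the equality constraints and $x>0$, $s>0$. Its duality gap is $x^\top s$. Products, quotients and square roots of vectors are taken componentwise, and $e$ is the vector of ones.

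For strictly feasible points $w^k$, $k\ge0$, we write

$$\mu^k:=\frac{(x^k)^\top s^k}{n},\qquad v^k:=\frac{x^ks^k}{\mu^k},\qquad \rho:=\min_i v^0_i.\tag{2.1}$$

The components of $v^k$ have average one, and the smallest of them is the *centrality* of $w^k$. Given a tolerance $\epsilon\in(0,n\mu^0)$, we put

$$\Lambda:=\log\frac{(x^0)^\top s^0}{\epsilon}.$$

We omit the superscript $k$ when discussing a single iteration. All computations are exact.

## 3 The algorithms

### 3.1 Description of the algorithms

On iteration $k$, a centring parameter is chosen such that

$$0<\underline\sigma\le\sigma^k\le\overline\sigma<1,\tag{3.1}$$

where $\underline\sigma$ and $\overline\sigma$ are fixed. Unless stated otherwise, the choice within this interval is arbitrary. Following [5], we consider the local path of strictly feasible points whose vector of complementarity products is

$$(1-\theta)x^ks^k+\theta\sigma^k\mu^ke,\qquad\theta\in[0,1].\tag{3.2}$$

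Its Taylor coefficients $d_j=(dx_j,dy_j,ds_j)$ at $\theta=0$ are uniquely determined by $A\,dx_j=0$, $A^\top dy_j+ds_j=0$ and

$$s\,dx_1+x\,ds_1=\sigma\mu e-xs,\qquad s\,dx_j+x\,ds_j=-\sum_{l=1}^{j-1}dx_l\,ds_{j-l},\quad j\ge2.\tag{3.3}$$

For an integer $r\ge1$, the search arc of order $r$ is

$$w^k(\theta):=w^k+\sum_{j=1}^r\theta^jd_j.\tag{3.4}$$

**The PD$_r$ algorithm:** Let $w^0$ be strictly feasible. For $k=0,1,2,\ldots$, do:

*Step 1:* Stop if $n\mu^k\le\epsilon$.

*Step 2:* Choose $\sigma^k$ satisfying (3.1), and compute $d_1,\ldots,d_r$.

*Step 3:* Choose $\theta^k\in(0,1]$ such that $w^{k+1}:=w^k(\theta^k)$ is strictly feasible. $\diamond$

Thus PD$_1$ is the PD algorithm and PD$_2$ is the PDSOC algorithm. Equations (3.3) give

$$\frac{x(\theta)s(\theta)}{\mu}=(1-\theta)v+\theta\sigma e+E(\theta),\qquad E(\theta):=\frac1\mu\sum_{\substack{1\le j,l\le r\\ j+l>r}}\theta^{j+l}dx_j\,ds_l.\tag{3.5}$$

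Since $dx_j^\top ds_l=0$ for all $j$ and $l$, the components of $E(\theta)$ sum to zero. Hence

$$\mu(\theta):=\frac{x(\theta)^\top s(\theta)}n=[1-(1-\sigma)\theta]\,\mu.\tag{3.6}$$

### 3.2 Stepsize procedures

In each of the following procedures, $\theta^k$ is the largest number in $(0,1]$ such that the stated inequalities hold for all $i$ and all $\theta\in[0,\theta^k]$.

**The $\gamma$ procedure** [15]. For a fixed $\gamma\in(0,1)$ with $\gamma\le\rho$, require

$$x_i(\theta)s_i(\theta)\ge\gamma\mu(\theta).\tag{3.7}$$

**The $\sigma\beta$ procedure** (Powell; see [5]). For a fixed $\beta\in(0,1)$, require

$$x_i(\theta)s_i(\theta)\ge m_i:=\min\{x_is_i,\ \sigma\beta\mu\}.\tag{3.8}$$

**The rising $\sigma\beta$ procedure.** With the same notation, require

$$x_i(\theta)s_i(\theta)\ge(1-\theta)m_i+\theta\sigma\beta\mu.\tag{3.9}$$

We denote the resulting algorithms by PD$_r^\gamma$, PD$_r^{\sigma\beta}$ and PD$_r^{\sigma\beta+}$. Condition (3.9) is suggested by the estimate (4.29) in [5]. It implies (3.8), and the two coincide for products that are at least $\sigma\beta\mu$. All three right-hand sides are positive, so the accepted part of the arc is strictly feasible by continuity.

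For the last two procedures, we define

$$\kappa:=\beta\underline\sigma,\qquad\delta:=(1-\beta)\underline\sigma,\qquad f_i^k:=\min\{1,\ v_i^k/\kappa\}.\tag{3.10}$$

Since $m_i\ge\kappa f_i^k\mu^k$, condition (3.8) implies

$$f_i^{k+1}\ge\min\{1,\ f_i^k\mu^k/\mu^{k+1}\}\ge f_i^k.\tag{3.11}$$

By (3.5), conditions (3.8) and (3.9) hold whenever $E_i(\theta)\ge-\delta\theta$. Condition (3.7) holds whenever $E_i(\theta)\ge-(1-\gamma)\underline\sigma\theta$.

### 3.3 A lower bound on the stepsize

Let

$$\alpha:=\frac{r+1}{2r}\in(\tfrac12,1].$$

The next lemma follows the usual estimate of Taylor coefficients in high-order IPMs [8, 13], keeping track of the dependence on the individual products. It shows in particular that all three procedures give positive stepsizes. We write $C_j$ for the Catalan numbers, so that $C_0=1$, $C_{j}=\sum_{l=0}^{j-1}C_lC_{j-1-l}$ and $C_j\le4^j$.

**Lemma 3.1** *Let $0<\nu\le\min_iv_i$, let $K\ge\max\{1,\ 2\nu\sum_i1/v_i\}$, and let $a\in(0,1]$. Then*

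$$|E_i(\theta)|\le a\theta\qquad\text{for all } i \text{ and all }\ 0\le\theta\le\frac{a\nu}{8K^\alpha}.$$

*The value $K=2n$ is always admissible.*

**Proof.** Put $p_j:=dx_j\sqrt{s/(\mu x)}$, $q_j:=ds_j\sqrt{x/(\mu s)}$ and $R_j:=\|p_j+q_j\|$. As $p_j$ and $q_j$ are orthogonal, each has norm at most $R_j$. From (3.3) and $\sum_i1/v_i\ge n$, we obtain

$$R_1^2=\sum_i\frac{(\sigma-v_i)^2}{v_i}\le\sum_i\frac1{v_i}+n\le\frac K\nu,\qquad R_j\le\frac1{\sqrt\nu}\sum_{l=1}^{j-1}R_lR_{j-l},\quad j\ge2.$$

By induction, $R_j\le\sqrt\nu\,C_{j-1}(\sqrt K/\nu)^j$. The coefficient of $\theta^N$ in $E_i$ therefore has modulus at most $\nu C_{N-1}(\sqrt K/\nu)^N$.

In the stated range, $z:=4\theta\sqrt K/\nu$ satisfies $z\le\frac a2K^{-1/(2r)}\le\frac12$. Hence

$$|E_i(\theta)|\le\frac\nu4\sum_{N>r}z^N\le\frac\nu2z^{r+1}=2\theta\sqrt K\,z^r\le a\theta.\qquad\square$$

We record the resulting bounds for the two existing procedures. For $r\le2$, they essentially restate those of [5, 15, 17] with the centrality made explicit.

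**Corollary 3.2** *For $\gamma\le1/2$, the stepsizes of* PD$_r^\gamma$ *are at least $\underline\sigma\gamma/(16(2n)^\alpha)$, and the algorithm stops within $\mathcal O(1+n^\alpha\Lambda/\gamma)$ iterations. The* PD$_r^{\sigma\beta}$ *algorithm stops within $\mathcal O(n^\alpha(1/\rho+\Lambda))$ iterations. The constants depend only on $\underline\sigma$, $\overline\sigma$ and $\beta$.*

**Proof.** For the first algorithm, apply Lemma 3.1 with $\nu=\gamma$, $K=2n$ and $a=\underline\sigma/2$, and use (3.6).

For the second, let $t_k:=\min_if_i^k$, so that $t_0\ge\rho$. Lemma 3.1 with $\nu=\kappa t_k$ gives $\theta^k\ge\delta\kappa t_k/(8(2n)^\alpha)$. By (3.6) and (3.11),

$$\frac1{t_{k+1}}\le\max\left\{1,\ \frac1{t_k}-\frac{(1-\overline\sigma)\delta\kappa}{8(2n)^\alpha}\right\}.$$

Thus $t_k=1$ after $\mathcal O(n^\alpha/\rho)$ iterations, and all later stepsizes are $\Omega(n^{-\alpha})$. $\square$

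## 4 On the complexity of the PD algorithm with the $\sigma\beta$ procedure

A bound on the shortest step does not remove the factor $1/\rho$. Instead, we count the short steps. When $r=1$, the errors $E_i$ sum to zero, and only small products can have large positive errors. A short step therefore forces a substantial relative increase among the small products, and Powell's procedure never gives this increase back.

**Theorem 4.1** *Apply the* PD$_1^{\sigma\beta}$ *algorithm from any strictly feasible point, with centring parameters satisfying (3.1). Then it stops after at most*

$$\frac1{\log(2-\beta)}\sum_{i=1}^n\max\left\{0,\ \log\frac{\kappa\mu^0}{x_i^0s_i^0}\right\}+\left\lceil\frac{2n\Lambda}{(1-\overline\sigma)\delta\kappa}\right\rceil\tag{4.1}$$

*iterations. In particular, it takes $\mathcal O(1+n\log(1/\rho)+n\Lambda)$ iterations, with a constant depending only on $\underline\sigma$, $\overline\sigma$ and $\beta$.*

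**Proof.** Call an iteration *short* if $\theta^k<\delta\kappa/(2n)$. By (3.6), the second term of (4.1) bounds the number of the other iterations.

The function $\Phi^k:=-\sum_i\log f_i^k$ is nonnegative, and it is nonincreasing in $k$ by (3.11). Moreover, $\Phi^0$ is the sum in (4.1). It suffices to prove that each short iteration decreases $\Phi$ by at least $\log(2-\beta)$.

Consider a short iteration with stepsize $\theta$. Since $r=1$, we have $E_i(\theta)=\theta^2\pi_i$, where $\pi:=p_1q_1$ in the notation of Lemma 3.1. Orthogonality and the inequality $4ab\le(a+b)^2$ give

$$\sum_i\pi_i=0,\qquad\pi_i\le\frac{(\sigma-v_i)^2}{4v_i}.\tag{4.2}$$

As $\theta<1$, condition (3.8) holds with equality for some index $j$. Therefore

$$(1-\theta)v_j+\theta\sigma+\theta^2\pi_j=\min\{v_j,\sigma\beta\}\le(1-\theta)v_j+\theta\sigma\beta.$$

It follows that $\theta\pi_j\le-(1-\beta)\sigma$. By (4.2),

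$$\theta\sum_{i:\ \pi_i>0}\pi_i\ge(1-\beta)\sigma.\tag{4.3}$$

An index with $v_i>\kappa/2$ has $\pi_i\le1/(2\kappa)+v_i/4$. Together, these indices contribute at most $\theta n/\kappa<(1-\beta)\sigma/2$ to the left-hand side of (4.3).

The remaining indices form the set $J:=\{i:\pi_i>0,\ v_i\le\kappa/2\}$, on which $\pi_i\le\sigma^2/(4v_i)$. Consequently,

$$\sum_{i\in J}u_i\ge1-\beta,\qquad\text{where }u_i:=\frac{\theta\sigma}{2v_i}.\tag{4.4}$$

For $i\in J$, we use $\mu^{k+1}\le\mu^k$, $\pi_i>0$ and $v_i\le\sigma/2$ to obtain

$$v_i^{k+1}\ge v_i+\theta(\sigma-v_i)\ge(1+u_i)v_i.$$

Since $f_i^k\le1/2$ on $J$, this gives $f_i^{k+1}\ge f_i^k\min\{2,1+u_i\}$. None of the other $f_i$ decreases. Hence

$$\prod_{i=1}^n\frac{f_i^{k+1}}{f_i^k}\ge\min\Big\{2,\ 1+\sum_{i\in J}u_i\Big\}\ge2-\beta,$$

as required. $\square$

The first term of (4.1) involves only the small products. For example, a single small product costs $\mathcal O(\log(1/\rho))$ iterations, however large the problem is.

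## 5 An example of slow convergence of the PD algorithm with the $\gamma$ procedure

The $\gamma$ procedure allows a large product to become small again. We show that this can happen periodically, so that the gains counted in Section 4 are lost as fast as they are made.

**Theorem 5.1** *Fix $\sigma\in(0,1)$ and let $\sigma^k=\sigma$ for all $k$. For every sufficiently small $\gamma>0$, there exist a problem (P) with real data, $m=2$ and $n=6$, and a strictly feasible point of centrality $\rho=\gamma$, from which all stepsizes of the* PD$_1^\gamma$ *algorithm have the same value*

$$\theta=\frac4\sigma\sqrt\gamma+\mathcal O(\gamma).$$

*Hence the algorithm needs $\Omega(\Lambda/\sqrt\gamma)$ iterations, for every tolerance $\epsilon\in(0,n\mu^0)$.*

**Proof.** We first construct the iterates, and then a problem that generates them.

Put $h:=\sqrt\gamma$, $\theta:=h\vartheta/\sigma$ and $\lambda:=1-\theta+\theta\sigma$. Define four sequences of period three by

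$$\begin{aligned}(\xi_0,\xi_1,\xi_2)&=(h,\ 1,\ ha_1),&(\eta_0,\eta_1,\eta_2)&=(h,\ a_2,\ a_3),\\(\xi'_0,\xi'_1,\xi'_2)&=(ha_4,\ a_5,\ a_6),&(\eta'_0,\eta'_1,\eta'_2)&=(\tfrac56h,\ 1,\ ha_7).\end{aligned}$$

The eight unknowns are $\vartheta,a_1,\ldots,a_7$. We require both $(\xi,\eta)$ and $(\xi',\eta')$ to satisfy

$$\xi_{j+1}\eta_j+\lambda\xi_j\eta_{j+1}=(2-\theta)\xi_j\eta_j+\theta\sigma,\qquad j=0,1,2.\tag{5.1}$$

We also require

$$S_0=S_1=6,\qquad\text{where }S_l:=\sum_{j=0}^2(\xi_{j+l}\eta_j+\xi'_{j+l}\eta'_j).\tag{5.2}$$

Divide the equations (5.1) for $j=0$ and $j=2$ by $h$. The eight resulting equations are polynomial in $h$ and in the unknowns. At $h=0$, they read

$$\begin{gathered}a_6=6,\qquad a_6=2a_5,\qquad a_2+a_5=6,\qquad a_3=2a_2,\qquad1+a_2=\vartheta,\\a_3=2a_1a_3+\vartheta,\qquad\tfrac56a_5+a_4=\vartheta,\qquad\tfrac56a_6=2a_6a_7+\vartheta.\end{gathered}$$

Taken in this order, they successively determine

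$$a_6=6,\quad a_5=3,\quad a_2=3,\quad a_3=6,\quad\vartheta=4,\quad a_1=\tfrac16,\quad a_4=\tfrac32,\quad a_7=\tfrac1{12}.\tag{5.3}$$

In the same order, the Jacobian is triangular with nonzero diagonal. By the implicit function theorem, (5.1) and (5.2) have a solution within $\mathcal O(h)$ of (5.3) for every small $h>0$. All four sequences are then positive.

Summing the six equations (5.1) gives $S_1+\lambda S_2=(2-\theta)S_0+6\theta\sigma$, so $S_2=6$ as well. Define

$$s^k:=(\xi_k,\xi_{k+1},\xi_{k+2},\xi'_k,\xi'_{k+1},\xi'_{k+2}),\qquad x^k:=\lambda^k(\eta_k,\eta_{k+1},\eta_{k+2},\eta'_k,\eta'_{k+1},\eta'_{k+2}).$$

Then $(s^l)^\top x^k=6\lambda^k$ for all $k$ and $l$.

Let $A$ have rows $s^1-s^0$ and $s^2-s^0$, and let $b:=0$ and $c:=s^0$. The rows are linearly independent at $h=0$, and hence for small $h$. We have $Ax^k=0$, and $c-s^k$ lies in the range of $A^\top$. Thus each $(x^k,s^k)$ defines a strictly feasible point $w^k$, with $\mu^k=\lambda^k$. By (5.1),

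$$s^k(x^{k+1}-x^k)+x^k(s^{k+1}-s^k)=\theta(\sigma\mu^ke-x^ks^k).$$

Therefore $(w^{k+1}-w^k)/\theta$ is the direction $d_1$ at $w^k$.

It remains to show that the $\gamma$ procedure selects $\theta$. The components of $v^k$ are the six numbers

$$\begin{aligned}\xi_0\eta_0&=\gamma,&\xi_1\eta_1&=3+\mathcal O(h),&\xi_2\eta_2&=h+\mathcal O(h^2),\\\xi'_0\eta'_0&=\tfrac54\gamma+\mathcal O(h^3),&\xi'_1\eta'_1&=3+\mathcal O(h),&\xi'_2\eta'_2&=\tfrac12h+\mathcal O(h^2).\end{aligned}$$

So every $w^k$ has centrality $\gamma$, and (3.7) holds at both ends of each step.

Consider a component that passes from position $j$ to position $j+1$ in either pair of sequences. If $j=0$, both factors of its product increase while $\mu$ decreases, so (3.7) holds throughout the step.

If $j=1$ or $j=2$, then (5.3) shows that one factor strictly increases and the other strictly decreases. The difference between the two sides of (3.7) is then a strictly concave function of the stepsize, so it is nonnegative throughout the step.

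For $j=2$ in the pair $(\xi,\eta)$, this concave function is positive at zero and vanishes at $\theta$. It is therefore negative beyond $\theta$. Hence $\theta^k=\theta$ for all $k$, and the iteration bound follows from $\mu^k=\lambda^k$. $\square$

On the same problem and from the same point, the PD$_1^{\sigma\beta}$ algorithm stops within $\mathcal O(\log(1/\gamma)+\Lambda)$ iterations by Theorem 4.1. Resetting $\gamma$ to the current centrality on each iteration would not help the standard procedure, since the centrality never changes. The example is an exact orbit, and we make no claim about its stability under rounding.

The next result shows that, for fixed $n$, no example with a constant stepsize can improve on the exponent $1/2$.

**Proposition 5.2** *Let $\gamma\le1/2$, and run the* PD$_1^\gamma$ *algorithm without its stopping test on any problem, subject to (3.1). Then*

$$\limsup_{k\to\infty}\theta^k\ge\min\left\{\sqrt{\gamma/n},\ 2\underline\sigma/n^2\right\}.$$

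**Proof.** Suppose that eventually $\theta^k\le T$, where $T$ is less than the stated minimum. Then $T<1/2$, and

$$B:=\max\left\{\frac{T^2}{2\gamma},\ \frac{Tn}{4\underline\sigma}\right\}<\frac1{2n}.$$

A step shorter than one ends at centrality $\gamma$. Hence $M^k:=\max_iv_i^k-1$ exceeds $1/(2n)$ for all large $k$.

Let $\lambda:=1-\theta+\theta\sigma\ge1/2$ and $\tau:=\theta\sigma/\lambda$. With $\pi$ as in (4.2), we have

$$v_i^{k+1}-1=(1-\tau)(v_i-1)+\theta^2\pi_i/\lambda.$$

If $v_i\le1$, then $\pi_i\le1/(4\gamma)$, and the right-hand side is at most $B$. If $v_i>1$, then $\pi_i\le n/4$, and it is at most $(1-\tau)M^k+\tau B$.

Thus $M^{k+1}-B\le(1-\tau)(M^k-B)$ for all large $k$. By Corollary 3.2, $\tau$ is bounded away from zero. So $M^k\to B$, which is a contradiction. $\square$

## 6 An example of slow convergence of the PDSOC algorithm

Throughout this section, $r$ is a fixed even integer. We consider the problem

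$$\min_{x\in\mathbb R^3}\ x_2+x_3\quad\text{subject to}\quad x_1+x_2-x_3=0,\quad x\ge0.\tag{6.1}$$

Its strictly feasible primal-dual points have the form

$$x=\left(u,\ \frac{3\mu-u}2,\ \frac{3\mu+u}2\right),\qquad y=-z,\qquad s=(z,\ 1+z,\ 1-z),\tag{6.2}$$

where $0<u<3\mu$ and $0<z<1$. At such a point,

$$x^\top s=3\mu,\qquad x_1s_1=uz,\qquad x_2s_2-x_3s_3=3\mu z-u.\tag{6.3}$$

We describe the point by $\mu$ and the two ratios

$$\nu:=\frac{uz}\mu=v_1,\qquad\omega:=\frac u{3\mu z}.$$

They satisfy $\nu=3\omega z^2$. We are concerned with small $\nu$ and with $\omega\in[\frac12,2]$. All $\mathcal O(\cdot)$ terms below are uniform for such $\omega$ and for $\sigma\in[\underline\sigma,\overline\sigma]$.

Put $h:=\nu/\sigma$, rescale the stepsize as $\theta=ht$, and let $\lambda(t):=1-(1-\sigma)ht$. Along the local path (3.2), the quantities $\mu$, $z$ and $u$ are multiplied by $\lambda(t)$, $Z(t)$ and $U(t)$, respectively. By (6.3), these factors satisfy

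$$ZU=1+(1-h)t,\qquad\lambda Z-\omega U=(1-ht)(1-\omega),\qquad Z(0)=U(0)=1.\tag{6.4}$$

Since (6.2) is affine in $(\mu,z,u)$, the search arc is obtained by replacing $Z$ and $U$ by their Taylor polynomials $Z_r$ and $U_r$ of degree $r$. Comparing coefficients in (6.4) gives, at each order, a linear system with determinant $-(1+\omega)$. The coefficients of $Z_r$ and $U_r$ are therefore polynomials in $h$, $\sigma$, $\omega$ and $1/(1+\omega)$.

Let $P:=\omega/(1+\omega)\in[\frac13,\frac23]$ and $Q:=P(1-P)$. At $h=0$, the solution of (6.4) is $Z=1+Pg$ and $U=1+(1-P)g$, where $g+Qg^2=t$ and $g(0)=0$. Consequently, coefficient by coefficient,

$$Z_r=1+Pg_r+\mathcal O(h),\qquad U_r=1+(1-P)g_r+\mathcal O(h),\tag{6.5}$$

where

$$g_r(t):=\sum_{j=1}^rC_{j-1}(-Q)^{j-1}t^j.$$

For the PDSOC algorithm, $g_2(t)=t-Qt^2$. To leading order, both factors in (6.5) return to one at $t=1/Q$, so the arc comes back to its origin. The next lemma shows that this happens for every even order.

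**Lemma 6.1** *The polynomial $g_r$ has a unique positive zero $t^*$. It is positive on $(0,t^*)$, its derivative is negative on $[t^*,\infty)$, and it tends to $-\infty$.*

**Proof.** Write $g_r(t)=tG(Qt)$, where $G(a):=\sum_{j=0}^{r-1}C_j(-a)^j$. The Catalan numbers are the moments of the density $\varphi(\chi):=\frac1{2\pi}\sqrt{(4-\chi)/\chi}$ on $(0,4)$. As $r$ is even,

$$G(a)=\int_0^4\frac{1-(a\chi)^r}{1+a\chi}\,\varphi(\chi)\,d\chi.$$

For $p\ge0$, the derivative of $(1-p^r)/(1+p)$ is

$$-\frac{1+rp^{r-1}+(r-1)p^r}{(1+p)^2}<0.$$

Thus $G'<0$ on $[0,\infty)$. Also $G(0)=1$ and $G(a)\to-\infty$. The assertions follow. $\square$

Fix $T$ such that $g_r(T)\le-4$ for all $\omega\in[\frac12,2]$. For small $\nu$, we have $hT<1$, and both $Z_r(T)$ and $U_r(T)$ are negative.

On $[0,T]$, the values of $z$ and $u/\mu$ along the arc are $\mathcal O(\sqrt\nu)$. Hence the second and third products equal $(\frac32+\mathcal O(\sqrt\nu))\mu$ there. It follows that $\nu$ is the centrality of the current point. It also follows that, under (3.7) or (3.8), the stepsize is determined by the first product alone, at some $t<T$.

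**Lemma 6.2** *There are positive constants $\nu_0$ and $C$ with the following property. Let $\nu\le\nu_0$ and $\omega\in[\frac12,2]$. Perform one iteration of* PD$_r^{\sigma\beta}$, *or one iteration of* PD$_r^\gamma$ *with $\gamma=\nu$. Then each of $\log\mu$, $\log\nu$ and $\log\omega$ changes by at most $C\nu$. In the second case, $\nu$ is unchanged.*

**Proof.** Take $\nu_0\le\kappa$. The condition on the first product is $Z_rU_r\ge1$ in the first case, and $Z_rU_r\ge\lambda$ in the second. In either case, the two sides agree at $t=0$, so their difference is $tH(t)$ for a polynomial $H$. By (6.5), coefficient by coefficient,

$$H=H_0+\mathcal O(h),\qquad H_0(t):=\frac{g_r(t)}t\,[1+Qg_r(t)].$$

By Lemma 6.1, $H_0$ is positive on $[0,t^*)$ and has a simple zero at $t^*$. The parameters range over a compact set. Hence, for all sufficiently small $h$, the first positive zero of $H$ is simple and equals $t^*+\mathcal O(h)$.

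This zero is the accepted value of $t$. There $g_r=\mathcal O(h)$, so each of $Z_r$, $U_r$ and $\lambda$ equals $1+\mathcal O(h)$. The iteration multiplies $\mu$, $\nu$ and $\omega$ by

$$\lambda,\qquad\frac{Z_rU_r}\lambda\qquad\text{and}\qquad\frac{U_r}{\lambda Z_r},\tag{6.6}$$

respectively. Since $h\le\nu/\underline\sigma$, the lemma follows. $\square$

**Theorem 6.3** *Let $r$ be even, and let the centring parameters satisfy (3.1). There are positive constants $\rho_0$ and $c_0$, depending only on $r$, $\underline\sigma$, $\overline\sigma$ and $\beta$, such that the following hold for problem (6.1).*

*(a) Every point (6.2) with $\nu=\rho\le\rho_0$ and $\omega\in[\frac23,\frac32]$ has centrality $\rho$. From any such point, the* PD$_r^{\sigma\beta}$ *algorithm needs more than $c_0/\rho$ iterations to halve the duality gap.*

*(b) Given $\sigma^0$ and $0<\gamma\le\rho\le\rho_0$, there is a point of centrality $\rho$ from which the* PD$_r^\gamma$ *algorithm needs more than $c_0/\gamma$ iterations to halve the duality gap.*

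**Proof.** (a) Take $\rho_0\le\nu_0/2$. As long as $\log\nu$ and $\log\omega$ are within $\log(4/3)$ of their initial values, Lemma 6.2 applies. Each of the three logarithms then changes by at most $2C\rho$ per iteration. By induction,

$$\mu^k\ge\tfrac34\mu^0\qquad\text{for all }k\le c_0/\rho,\qquad\text{where }c_0:=\frac{\log(4/3)}{2C}.$$

(b) Start with $\nu=\rho$, and put $\zeta:=\sqrt{\gamma/\rho}$. The first step ends with $Z_rU_r=\zeta^2\lambda$. After it, $\nu=\gamma$ and $\mu^1=(1-\mathcal O(\rho))\mu^0>\frac23\mu^0$, if $\rho_0$ is small.

It suffices to choose the initial $\omega$ so that its next value lies in $[\frac23,\frac32]$. The argument for (a) then applies from $w^1$, with $\gamma$ in place of $\rho$.

If $\zeta\ge1/2$, choose $\omega=1$. By (6.5), $Z_r-U_r=\mathcal O(h)$. At the accepted step, both factors are positive and their product is bounded away from zero. So (6.6) gives the new value $\omega=1+\mathcal O(h)$.

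If $\zeta<1/2$, let $\omega$ range over $[\frac45,\frac54]$, and consider

$$F_1:=Z_r/\sqrt\lambda,\qquad F_2:=U_r/\sqrt\lambda.$$

By (6.5) and Lemma 6.1, for small $h$ both functions exceed $1/2$ on $[0,t^*]$, have negative derivatives on $[t^*,T]$, and are negative at $T$. Thus each equation $F_i=\zeta$ has a unique solution $t_i\in[0,T]$, which depends continuously on $\omega$.

At $t_1$, we have $g_r\le-1/2$ and

$$F_1-F_2=(2P-1)g_r+\mathcal O(h).$$

Hence $t_1<t_2$ when $\omega=5/4$, and $t_1>t_2$ when $\omega=4/5$. The smallness of $h$ required here does not depend on $\zeta$.

By continuity, $t_1=t_2$ for some $\omega$ in this range. For that $\omega$, the product $F_1F_2$ exceeds $\zeta^2$ before $t_1$ and falls below it immediately afterwards. The procedure therefore accepts $t_1$, where $Z_r=U_r$. By (6.6), the new value of $\omega$ is $\omega/\lambda$, which lies in $[\frac23,\frac32]$ if $\rho_0$ is small. $\square$

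By Corollary 3.2, both lower bounds have the right order. The starting points in (a) form a set with nonempty interior. They include the rational points

$$\mu=\tfrac13,\qquad u=z=2^{-L}$$

for large $L$, from which the PDSOC$^{\sigma\beta}$ algorithm needs $\Omega(4^L)$ iterations to halve the gap. Without the corrector, $\mathcal O(L)$ iterations suffice by Theorem 4.1.

Taking $\rho=\rho_0$ in (b) shows that the factor $1/\gamma$ is necessary for the PDSOC$^\gamma$ algorithm even when the centrality of the start is bounded below independently of $\gamma$.

## 7 On the complexity of the algorithms with the rising $\sigma\beta$ procedure

Condition (3.9) rejects the returning arcs of Section 6, because it requires each small product to increase in proportion to the stepsize. This is enough for arcs of every order. To state the bound, let

$$n_0:=n,\qquad n_j:=\#\{i:\ x_i^0s_i^0\le2^{-j}\mu^0\},\quad j\ge1.$$

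Note that $n_j=0$ for $j>\log_2(1/\rho)$.

**Theorem 7.1** *Let $r\ge1$ and $\alpha=(r+1)/(2r)$. Apply the* PD$_r^{\sigma\beta+}$ *algorithm from any strictly feasible point, with centring parameters satisfying (3.1). Then it stops within*

$$\mathcal O\Big(\sum_{j\ge1}n_j^\alpha+n^\alpha(1+\Lambda)\Big)\tag{7.1}$$

*iterations. The constant depends only on $\underline\sigma$, $\overline\sigma$ and $\beta$, and not on $r$.*

**Proof.** From (3.9), $m_i\ge\kappa f_i^k\mu^k$ and $\mu^{k+1}\le\mu^k$, we obtain

$$f_i^{k+1}\ge(1-\theta^k)f_i^k+\theta^k.$$

Define the nondecreasing sequence

$$t_0:=\min_if_i^0,\qquad t_{k+1}:=t_k+(1-t_k)\theta^k.$$

By induction,

$$v_i^k/\kappa\ge f_i^k\ge\max\{f_i^0,\ t_k\}.\tag{7.2}$$

Suppose that $t_k\in(2^{-j-1},2^{-j}]$ for some $j\ge1$. For each $l\ge0$, at most $n_l$ indices have $f_i^0\le2^{-l}$. We put $\nu:=\kappa t_k$ and group the indices by the dyadic interval containing $f_i^0$. Then (7.2) gives

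$$2\nu\sum_i\frac1{v_i^k}\le2\sum_i\min\left\{1,\ \frac{2^{-j}}{f_i^0}\right\}\le K_j:=4\sum_{l=0}^j2^{l-j}n_l.$$

Since $t_0\le2^{-j}$, we have $n_j\ge1$, and so $K_j\ge1$. Lemma 3.1 with $a=\delta$ now yields

$$t_{k+1}-t_k\ge\frac{\theta^k}2\ge\frac{\delta\kappa\,2^{-j-1}}{16K_j^\alpha}.$$

Thus $t_k$ lies in $(2^{-j-1},2^{-j}]$ on at most $17K_j^\alpha/(\delta\kappa)$ iterations. Because $1/2<\alpha\le1$,

$$\sum_{j\ge1}K_j^\alpha\le4\sum_{l\ge0}n_l^\alpha\sum_{j\ge l}2^{(l-j)/2}\le14\sum_{l\ge0}n_l^\alpha.$$

Hence the number of iterations with $t_k\le1/2$ is $\mathcal O(\sum_{l\ge0}n_l^\alpha)$.

Once $t_k>1/2$, Lemma 3.1 with $\nu=\kappa/2$ and $K=2n$ gives $\theta^k\ge\delta\kappa/(16(2n)^\alpha)$. By (3.6), only $\mathcal O(1+n^\alpha\Lambda)$ further iterations occur. $\square$

For the PDSOC algorithm, (7.1) gives

$$\mathcal O\left(n^{3/4}\,[1+\log(1/\rho)+\Lambda]\right).$$

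If only $p$ of the initial products lie below a fixed fraction of $\mu^0$, the term involving $\rho$ improves to $p^{3/4}\log(1/\rho)$. For $r\ge\log n$, the exponent $3/4$ can be replaced by $1/2$ in both bounds.

We end by showing that the PDSOC algorithm cannot avoid the logarithm, whatever linesearch is used. The problem below is the one used for a different purpose in [5, Section 6].

**Proposition 7.2** *Consider the problem of minimising $x_1$ subject to $x_2+x_3=2$ and $x\ge0$. Start from*

$$x^0=(1,\tfrac12,\tfrac32),\qquad y^0=-\zeta,\qquad s^0=(1,\zeta,\zeta),\qquad0<\zeta\le\tfrac14.$$

*Then $\zeta\le\rho\le\frac32\zeta$. For any centring parameters satisfying (3.1), and any stepsizes in $(0,1]$ that keep the iterates strictly feasible, the* PDSOC *algorithm needs at least $\log_5(\underline\sigma/(24\rho))$ iterations to halve the duality gap.*

**Proof.** The bounds on $\rho$ follow from $\mu^0=(1+2\zeta)/3$.

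Put $D:=1-x_2$, $a:=\sigma\mu/s_2$ and $t:=a\theta$. Solving (3.3), as in [5, (6.13)], gives

$$D^{k+1}=D^k\,[1-t+t^2(1-1/a)],\qquad s_2^{k+1}=s_2^k\,(1-\theta+t).$$

Let $N$ be the first index such that $s_2^N\ge\underline\sigma/12$ or $\mu^N\le\mu^0/2$. If there is no such index, there is nothing to prove.

For $k<N$, we have $\mu^k>1/6$, and hence $a\ge2$. Therefore

$$\frac{D^{k+1}}{D^k}\ge1-t+\frac{t^2}2\ge\frac{1+t}5\ge\frac{s_2^{k+1}}{5s_2^k}.$$

Since $D^0=1/2$ and $D^N<1$, it follows that $s_2^N\le2\zeta\,5^N$.

For $k<N$, we also have

$$s_2^{k+1}-s_2^k\ge\tfrac12\theta^k\sigma^k\mu^k\ge\tfrac12\underline\sigma(\mu^k-\mu^{k+1}).$$

So $\mu^N\le\mu^0/2$ implies $s_2^N\ge\underline\sigma/12$ as well. In both cases $5^N\ge\underline\sigma/(24\zeta)\ge\underline\sigma/(24\rho)$. $\square$

## 8 Conclusions

For well-centred starting points and fixed parameters, the known bounds do not distinguish the $\gamma$ procedure from the $\sigma\beta$ procedure, and they favour the use of a corrector. From arbitrary strictly feasible points, the situation is different. Powell's procedure makes the PD algorithm polynomial, whereas the standard procedure can be exponentially slower. A second-order corrector removes this advantage, and the factor $1/\rho$ in the analysis of [5] is attained. Requiring the small products to rise along the arc restores polynomiality and keeps the improved dependence on $n$.

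Two questions remain open here. For the PD algorithm with the $\gamma$ procedure, the worst-case exponent of $1/\gamma$ lies between $1/2$ and $1$, and Proposition 5.2 does not exclude runs in which most steps are much shorter than $\sqrt\gamma$. Also, the example of Section 6 needs $r$ to be even. We do not know whether Powell's original procedure is polynomial for odd $r\ge3$.
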